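# ACTIVATION TAILS CAN DELAY ONE NEURON FOR A TOWER OF EXPONENTIAL HEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tail of a smoothed ReLU can hold gradient flow at suboptimal risk forever. We ask how long it can hold a flow that eventually succeeds. The model is one bias-free neuron with a trainable readout and a Gaussian-smoothed ReLU or softplus activation. The loss is the square loss, or the population logistic loss with noisy labels. Given a ball of initializations, we construct for every $n$ a population of $3n+3$ inputs of norm at most two, with targets generated by a ReLU neuron. From every start in the ball, the excess risk tends to zero. It nevertheless stays above an inverse polynomial in $n$ for a time given by a tower of $2^{n-1}$ exponentials. The neuron counts in binary, and every increment exponentiates the training time. For large $n$, moving one input by the reciprocal of that tower makes the failure permanent from every start in the ball. The construction uses exponentially unequal sample probabilities and exact zero coordinates. It concerns gradient flow at width one.

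## 1 QUESTION AND CONTRIBUTION

Training can stall because some examples lie deep in the activation tail, where the gradient is tiny but nonzero. Will it ever resume? A recent paper [1] proves that it need not. On an eight-point task, an open set of large initializations of a Gaussian-smoothed ReLU network remains at positive risk forever. That paper also cautions that its finite computations cannot certify permanent capture. Is there a reasonable waiting time after which a stall may be declared permanent?

We show that there is none, even for one neuron and ordinary initializations. A flow that converges to the optimal risk can first spend a non-elementary time at inverse-polynomial excess risk. The height of the tower is itself exponential in the number of samples. We also show that a tower-small change in one input can turn this delay into permanent capture.

**Relation to previous work.** Two observations in [1] led to the construction: tails move the parameters at positive risk, and smoothing breaks the ReLU balance invariant of [2]. In [1] the resulting growth has order $\sqrt{\log t}$. Here it is polynomial in $t$, and it is repeatedly converted into tail depth. Divergence of weights toward an unattained infimum is a known phenomenon [3; 4].

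The strongest published delay bounds of this kind that we know are exponential or doubly exponential. Du et al. [5] obtain exponential time near a chain of saddles, and Shamir [6] obtains time exponential in the depth of a linear network. The closest mechanism is that of Li et al. [7] for softmax policy gradient. There each delay is a power of an earlier one, which gives a bound doubly exponential in the horizon. For one neuron with a fixed readout, Yehudai and Shamir [8] prove linear convergence in the realizable case when the derivative is bounded below and the inputs are nondegenerate. They also exhibit permanent failure for ReLU. Forcing a local method through all $2^n$ vertices of a cube goes back to Klee and Minty [9].

## 2 MODEL AND RESULT

Let $\xi$ have an even, continuous, strictly positive, log-concave density, and put $\phi(z)=\mathbb E[z+\xi]_+$. A Gaussian $\xi$ gives the activation of [1], with any smoothing parameter. A logistic $\xi$ gives softplus. Let $g$ be the identity or the sigmoid $g(r)=1/(1+e^{-r})$. With $\Theta=(a,w)$, the model and flow are

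$$f_\Theta(x)=a\,\phi(w^\top x),\qquad \ell(f,y)=\int_y^f[g(r)-g(y)]\,dr, \tag{1}$$

$$L(\Theta)=\sum_x p_x\,\ell(f_\Theta(x),y_x),\qquad \dot\Theta=-\nabla L(\Theta). \tag{2}$$

The identity gives the square loss. For the sigmoid, $L$ is the population logistic loss minus the Bayes risk, when $x$ receives label $+1$ with probability $g(y_x)$.

Fix integers $n\ge1$ and $N$, and put

$$\varepsilon=N^{-8},\qquad \alpha_k=N^{-20-6(n-k)}\quad(1\le k\le n).$$

The input space $\mathbb R^{2n+1}$ has orthonormal basis $e_0,e_1,\dots,e_n,e_1',\dots,e_n'$. Write $w=(w_0,u,v)$ in this basis. The population is as follows, with $j$ and $k$ ranging over $1,\dots,n$.

| Name | Input $x$ | Target $y_x$ | Probability $p_x$ |
|---|---|---|---|
| origin | $0$ | $0$ | $p$ |
| anchor | $e_0$ | $1$ | $p$ |
| starter | $\varepsilon(\sum_j je_j-e_0)$ | $0$ | $N^{-6}$ |
| timer $k$ | $e_k$ | $\varepsilon$ | $\alpha_k$ |
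| ratchet $k$ | $e_k-e_k'/N+\sum_{j\ne k}je_j/N-\varepsilon e_0/2$ | $0$ | $\alpha_k/N$ |
| relay $k$ | $e_k+e_k'/N-\varepsilon e_0/2$ | $5\varepsilon/2$ | $\alpha_k/N^2$ |

The number $p$ makes the probabilities sum to one. Timer $k$, ratchet $k$ and relay $k$ form *block* $k$. For the values of $N$ used below, all inputs have norm at most two, and

$$y_x=[w_*^\top x]_+,\qquad w_*=e_0+\varepsilon\sum_k(e_k+2Ne_k'),\qquad \|w_*\|\le2.$$

Taking $\Theta=(\lambda,w_*/\lambda)$ with $\lambda\downarrow0$ shows that $\inf L=0$.

Let $\exp^{[i]}$ be the $i$-fold iterated exponential, and put $\operatorname{tow}(i)=\exp^{[i]}(1)$. Let $\operatorname{bit}_k(i)$ be the coefficient of $2^{k-1}$ in the binary expansion of $i$.

**Theorem 1 (Success after a tower of exponential height).** *Fix $\phi$, $g$ and a radius $r_0\ge1$. There is an integer $N_0$ such that, for every $n\ge1$ and $N=N_0n^6$, every flow with $\|\Theta(0)\|\le r_0$ satisfies*

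$$L(\Theta(t))\longrightarrow0,\qquad\text{but}\qquad L(\Theta(t))\ge N^{-37}\ \text{ for }\ 0\le t\le\operatorname{tow}(2^{n-1}).$$

*Moreover, there are times $t_1<\dots<t_{2^n-1}$ with $t_i\ge\exp^{[i]}(\sqrt N)$ and*

$$\left|\frac{f_{\Theta(t_i)}(e_k)}{\varepsilon}-\operatorname{bit}_k(i-1)\right|\le\frac1{10}\qquad(1\le k\le n).$$

*For the Gaussian-smoothed ReLU and for softplus, also $t_i\le\exp^{[i]}(N^{11})$.*

The ball contains the standard initialization $a\sim\mathcal N(0,1)$, $w\sim\mathcal N(0,I/(2n+1))$ with probability at least $1-2/r_0^2$. The inputs, targets and probabilities have total bit length polynomial in $n$. Hence no tower of fixed height in the problem size and the inverse accuracy bounds the waiting time of convergent flows.

## 3 WHY THE TAILS MAKE THE NEURON COUNT

This section describes the mechanism. The proofs are in the appendices.

**The origin drives the scale.** Since $\phi(0)>0$, the origin can be fitted only as $a\to0$. The anchor keeps $aw_0$ near one. Together they make $w_0$ grow like $t^{1/4}$. A fitted timer has preactivation near $R\approx\varepsilon/a$, so $R$ also grows polynomially.

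**A timer turns depth into time.** A timer at $u_k=-D$ feels a force proportional to $\phi'(-D)$. It is orthogonal to the anchor and to all other timers and relays, so the growth of $R$ does not move it. It reaches zero, or *fires*, only after a time exponential in $D$. By then $R$ is exponential in $D$ too.

**A ratchet turns time into depth.** When timer $k$ fires, it activates ratchet $k$, whose target is zero. The ratchet pushes every other coordinate $u_j$ down, in proportion to $j$ and by much more than the current $R$. Relay $k$ then raises $v_k$, which disengages the ratchet. The new depths are left frozen.

**The probabilities implement a carry.** Fitted timers with $j>k$ are heavier than ratchet $k$ and resist the push. Timers with $j<k$ are lighter and return to the tail. Among the timers in the tail, the one with the lowest index is shallowest and fires next.

Thus each firing switches on the lowest zero bit and switches off all bits below it. This adds one to a binary counter. The starter supplies the first depths, and the top timer cannot fire before the $2^{n-1}$-th increment.

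## 4 HOW THE ALL-TIME ARGUMENT WORKS

Write $z_x=w^\top x$, $\phi_0=\phi(0)$ and $\chi(z)=\phi(z)-z\phi'(z)$. Let $\mu_x$ be the average of $g'$ between $y_x$ and $f_\Theta(x)$, so that $\partial_f\ell=\mu_x(f-y_x)$. The origin's factor is $\mu_0$.

After a bounded time $t_0$, monotonicity of the loss keeps $aw_0$ close to one forever. From then on we use the clock

$$s(t_0)=w_0(t_0)^2,\qquad \dot s=2p\mu_0\phi_0^2a^2,\qquad R=\varepsilon\sqrt s.$$

A prime on a trajectory variable denotes $d/ds$. With $m_x=\mu_x/(2p\mu_0\phi_0^2)$, equation (2) gives

$$w'=\sum_xF_x\,x,\qquad F_x=m_xp_x\,[y_x/a-\phi(z_x)]\,\phi'(z_x), \tag{3}$$

$$(\|w\|^2-a^2)'=1-2\sum_{x\ne0}E_x,\qquad E_x=m_xp_x\,[y_x/a-\phi(z_x)]\,\chi(z_x). \tag{4}$$

The constant $1$ in (4) is the origin's contribution. For ReLU, $\chi=0$ and the imbalance is conserved [2]. Here $\chi$ is appreciable only near zero, so (4) will show that $w_0$ and $1/a$ stay within one percent of $\sqrt s$.

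That estimate is all the block analysis needs to know about the readout. Appendix A reaches time $t_0$. Appendices B and C assume the estimate and follow one increment of the counter. Appendix D proves the estimate and completes Theorem 1.

## 5 SCOPE: A TOWER-SMALL PERTURBATION MAKES THE DELAY PERMANENT

The top timer escapes because its depth is frozen. A very slow downward drift is enough to prevent this.

**Theorem 2 (A nearby permanent trap).** *In the setting of Theorem 1, suppose*

$$1/\operatorname{tow}(2^{n-1})\le\delta\le\varepsilon/2.$$

*Replace the input $e_n$ by $e_n-\delta e_0$, with the target $\varepsilon-\delta$ given by the same teacher. Then $\inf L=0$, but every flow with $\|\Theta(0)\|\le r_0$ has $L(\Theta(t))\ge N^{-37}$ for all $t\ge0$.*

The interval for $\delta$ is nonempty for all large $n$. Two populations at tower-small distance therefore have opposite outcomes on the entire ball. The proof is in Appendix E.

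## 6 LIMITATIONS

**What the construction does and does not show.** Unlike [1], we need no prepared initial state. On the other hand, [1] treats every width $m\ge4$, deterministic labels and discrete updates. Our results concern one bias-free neuron and exact gradient flow. They measure excess risk, and the logistic version uses noisy labels.

The smallest probability is $N^{-6n-16}$, although the risk level in the lower bound is only polynomially small. The origin is one of the inputs. By Theorem 2, eventual success is not stable under input perturbations. The upper bound on $t_i$ applies to this family only; we do not claim that exponential height is the worst case over all populations.

## REPRODUCIBILITY STATEMENT

Section 2 specifies the population, and the appendices contain the proofs. No numerical computation is used.

## A ACTIVATION BOUNDS AND ENTRY INTO THE VALLEY

Positive constants $c,C$ depend only on $\phi,g,r_0$. The integer $N_0$ is chosen last and is large enough for all the estimates. Put

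$$P=N^{6n+20}.$$

Since $\log P\le26N^{1/6}\log N$, each fixed power of $P$ that occurs below is much smaller than $e^{\sqrt N}$.

The derivative $\phi'$ is the distribution function of $\xi$. It is increasing, lies in $(0,1)$ and equals $1/2$ at zero. The distribution function of a log-concave density is log-concave [10]. Thus, with $\kappa=2\phi''(0)$,

$$[z]_+\le\phi(z)\le[z]_++\phi_0,\qquad \phi'(z-r)\le e^{-\kappa r}\phi'(z)\quad(z\le0\le r). \tag{5}$$

Integration in $r$ gives $\phi(z)\le\phi'(z)/\kappa$ for $z\le0$. The function $\chi$ is even, because $\phi(z)-\phi(-z)=z$, and it increases on $(-\infty,0]$. Therefore

$$0<\chi(z)\le C(1+|z|)\phi'(-|z|)\le C(1+|z|)e^{-\kappa|z|}. \tag{6}$$

The flow exists for all time, since $\|\Theta(t)-\Theta(0)\|\le\sqrt{tL(\Theta(0))}$.

**Lemma 1 (Entry).** *For every $K>0$ there is $t_0\ge1$, independent of $n$, such that the following holds for large $N_0$ and every start in the ball. At time $t_0$, we have $\|(u,v)\|\le r_0+1$, and $w_0$ is bounded independently of $n$. For all $t\ge t_0$,*

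$$w_0\ge K,\qquad |aw_0-1|\le10^{-3}.$$

*Proof.* First keep only the origin and the anchor, each with probability $1/2$. Writing $\mu_1$ for the anchor's factor, the flow is

$$2\dot a=\mu_1[1-a\phi(w_0)]\phi(w_0)-\mu_0\phi_0^2a,\qquad 2\dot w_0=\mu_1a[1-a\phi(w_0)]\phi'(w_0).$$

The decreasing loss bounds $a$ and $a\phi(w_0)$, so $\mu_0$ and $\mu_1$ are bounded below.

Suppose $a\le0$ forever. Then $\dot a\ge c|a|+c\phi(w_0)$, so $\int|a|\,dt<\infty$ and $w_0$ is bounded. This gives $\dot a\ge c>0$, a contradiction. Since $\dot a>0$ at $a=0$, the readout eventually stays positive. After that, $w_0$ decreases only when $\phi(w_0)>1/a\ge c$, so $w_0$ is bounded below.

There is no critical point: $\dot w_0=0$ forces $a=0$ or $a\phi(w_0)=1$, and in both cases $\dot a\ne0$. Choose times tending to infinity along which the gradient tends to zero. Along them $w_0\to\infty$. The equation for $\dot a$ then gives $a\phi(w_0)\to1$ and $a\to0$. Hence the two-point loss tends to zero.

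Fix $\eta>0$. The sets of starts whose two-point loss is below $\eta$ at time $t$ are open, increase with $t$, and cover the ball. By compactness, one time $t_0\ge1$ works for all starts.

The remaining samples have total probability at most $2N^{-6}$. On a bounded set they change the vector field by $O(N^{-6})$, uniformly in the dimension. Gronwall's inequality on $[0,t_0]$ gives $L(\Theta(t_0))<2\eta$ and the stated bounds at $t_0$.

Finally, $L<2\eta$ persists. For small $\eta$ it forces $a\phi_0$ to be close to zero and $a\phi(w_0)$ to be close to one. The last two claims follow from (5). ∎

The anchor's term in (4) is at most $Cw_0\chi(w_0)$ in absolute value, with $C$ independent of $K$. Fix $K\ge10^3(r_0+2)$ so large that this term is at most $10^{-4}$ for $w_0\ge K$.

## B THE BLOCK EQUATIONS

We provisionally assume

$$\varepsilon w_0,\ \varepsilon/a\in[0.99R,\,1.01R],\qquad \|(u,v)\|\le\sqrt s/50. \tag{7}$$

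These bounds hold strictly at $t_0$. Appendices B and C concern the trajectory up to their first failure, and Appendix D shows that there is none.

Under (7) all outputs lie in $[0,C]$, so $1/C\le m_x\le C$. Also $d(s^2)/dt\asymp1$, which gives

$$t\asymp s^2=\varepsilon^{-4}R^4. \tag{8}$$

Put $V_k=v_k/N$. The preactivations of relay $k$, ratchet $k$ and the starter are

$$b_k=u_k+V_k-\frac{\varepsilon w_0}2,\qquad h_k=u_k-V_k+\frac1N\sum_{j\ne k}ju_j-\frac{\varepsilon w_0}2,\qquad h_0=\varepsilon\sum_jju_j-\varepsilon w_0.$$

Writing $m$ for the various factors $m_x$, define the forces

$$T_k=m\alpha_k[\varepsilon/a-\phi(u_k)]\phi'(u_k),\qquad S_k=m\alpha_kN^{-2}[5\varepsilon/(2a)-\phi(b_k)]\phi'(b_k),$$

$$H_k=m\alpha_kN^{-1}\phi(h_k)\phi'(h_k)\ge0,\qquad H_0=mN^{-6}\phi(h_0)\phi'(h_0)\ge0.$$

Equation (3) becomes

$$u_k'=T_k+S_k-H_k-\frac kN\sum_{\substack{j\ge1\\ j\ne k}}H_j-\varepsilon kH_0,\qquad V_k'=\frac{S_k+H_k}{N^2}. \tag{9}$$

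We record three estimates, valid for $R\ge N$.

First, call a sample *deep* if its preactivation is at most $-R/3$. Its force is then at most $CRe^{-\kappa R/3}$ in absolute value. Since $ds=2\varepsilon^{-2}R\,dR$, the combined force of all deep samples is at most $e^{-\kappa N/4}\le P^{-2}$, both pointwise and integrated over all later times. We call such terms *negligible*.

Second, suppose every $u_j\le1.1R$. Then the starter is deep, and $N^{-1}\sum_{j\ne k}ju_j\le0.01R$. If also $|V_k|\le3R$, then

$$|T_k|\le C\alpha_kR,\qquad H_k\le C\alpha_kR/N,\qquad |S_k|\le C\alpha_kR/N^2. \tag{10}$$

Third, whenever $u_j\le0$,

$$R\phi'(u_j)/P\le c\alpha_jR\phi'(u_j)\le T_j\le R\phi'(u_j). \tag{11}$$

Call block $k$ *on* if

$$|u_k/R-1|\le0.05,\qquad |V_k/R-2|\le0.2.$$

If every $u_j\le1.1R$, an on block has $h_k\le-R$, so its ratchet is deep.

**Lemma 2 (Tracking).** *Suppose $R\ge e^{\sqrt N}$, every $u_j\le1.1R$, and $|V_k|\le3R$. Suppose also that the last two terms of $u_k'$ in (9) total at most $\alpha_kR/N$ in absolute value.*

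*(i) If $0\le u_k/R\le0.95$, then $(u_k/R)'\ge c\alpha_k$. If $u_k/R=1.05$, then $(u_k/R)'<0$.*

*(ii) Let $|u_k/R-1|\le0.05$. If $-0.1\le V_k/R\le1.8$, then $(V_k/R)'\ge c\alpha_kN^{-4}$. If $V_k/R=2.2$, then $(V_k/R)'<0$.*

*In particular, an on block stays on while these hypotheses hold.*

*Proof.* The rate $R'/R=1/(2s)\le P^{-2}$ is much smaller than $\alpha_kN^{-4}$.

In the first case of (i), $\varepsilon/a-\phi(u_k)\ge0.03R$ and $\phi'(u_k)\ge1/2$. Hence $T_k\ge c\alpha_kR$. In the second case, $T_k\le-c\alpha_kR$. By (10), the other terms of $u_k'$ are $O(\alpha_kR/N)$.

In the first case of (ii), $0\le b_k\le2.355R$, whereas $5\varepsilon/(2a)\ge2.475R$. Hence $S_k\ge c\alpha_kR/N^2$, and $H_k\ge0$. In the second case, $b_k\ge2.645R$, whereas $5\varepsilon/(2a)\le2.525R$. Hence $S_k\le-c\alpha_kR/N^2$, and the ratchet is deep. ∎

## C START, WAIT, AND CARRY

A *rest state with gap* $\Delta$ is a state with

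$$N\le R\le\Delta\le N^4R$$

in which every block is either on or *off*. Off means

$$|u_j+j\Delta|\le\Delta/10,\qquad |V_j|\le\Delta/10.$$

If some block is on, we also require $R\ge e^{\sqrt N}$. The blocks keep these names during the following wait and carry.

**Lemma 3 (Start).** *When $R=N$, the trajectory is in a rest state with all blocks off. Until then, $\|(u,v)\|\le\sqrt s/100$.*

*Proof.* This phase has $s\le N^{18}$. Assume provisionally that the timers, ratchets and relays together have displaced $(u,v)$ by a vector of norm at most one since $t_0$. Put $W=\varepsilon\int H_0\,ds$, with the integral starting at $s(t_0)$. Then

$$u_j=-jW+O(1),\qquad v_j=O(1).$$

All preactivations in the blocks, and that of the starter, are therefore bounded above by $C$.

Each block force is at most $C\alpha_n(1+R)\le CN^{-19}$ in absolute value. The total displacement is at most $Cn/N<1$, which closes the provisional assumption. Also $H_0\le CN^{-6}$, so

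$$W\le CN^{-14}s\le CN^{-5}\sqrt s\le CN^4.$$

Consequently $\|(u,v)\|\le r_0+2+n^{3/2}W\le\sqrt s/100$.

While $s\le N^{16}$, we have $R\le1$ and $h_0\ge-2$. On this interval $H_0\ge cN^{-6}$, so $W\ge cN^2$ at the end of the phase. Take $\Delta=W$. ∎

**Lemma 4 (Wait).** *Start at clock time $s_0$ in a rest state with gap $\Delta$ and lowest off block $k$. Put $D=-u_k(s_0)$ and $\bar R=e^{\kappa\Delta/5}$. Then $u_k$ first reaches zero at a finite time $s_1$, and*

$$\bar R\le R(s_1)\le\frac{2P(D+1)}{\phi'(-D-1)}. \tag{12}$$

*Until $s_1$, the on blocks stay on. In the off blocks, each $V_j$ and each $u_j$ with $j\ne k$ moves by at most one. So does $u_k$ while $R\le\bar R$. For every off block $j\ne k$,*

$$\int_{s_0}^{s_1}R\phi'(u_j+1)\,ds\le\frac12,\qquad R(s_1)\,\phi'(u_j(s_1)+1)\le e^{-\kappa\Delta/2}. \tag{13}$$

*Proof.* Work while $u_k<0$, assuming the assertions about on blocks and displacements up to their first failure.

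For an off block, $u_j+|V_j|\le0$ when $R\le\bar R$. When $R\ge\bar R$, we have

$$u_j+|V_j|\le\Delta/10+1\le0.01R.$$

In both cases its relay and ratchet are deep. Thus all ratchets and the starter are deep, and Lemma 2 keeps the on blocks on. For off blocks, (9) reduces to $u_j'=T_j$ and $V_j'=0$, up to negligible terms.

While $R\le\bar R$, we have $u_k\le-0.8\Delta$. By (5) and (11), on this interval

$$\int T_k\,ds\le\varepsilon^{-2}\bar R^3e^{-0.8\kappa\Delta}=N^{16}e^{-0.2\kappa\Delta}\le\frac12.$$

This closes the displacement bound for $u_k$ and gives the lower bound in (12).

Throughout the wait, $u_k\ge-D-1$. Hence

$$T_k\ge R\phi'(-D-1)/P,\qquad \int T_k\,ds\le D+1\le2n\Delta. \tag{14}$$

Every other off block has $j\ge k+1$, so $u_j+1\le-D-1-0.7\Delta$. Therefore

$$R\phi'(u_j+1)\le e^{-0.7\kappa\Delta}R\phi'(-D-1)\le Pe^{-0.7\kappa\Delta}T_k. \tag{15}$$

The integral of the right side is at most $2nP\Delta e^{-0.7\kappa\Delta}\le1/2$. This proves the first part of (13) and, with (11), closes the remaining displacement bounds.

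By (14), $s_1$ is finite. Since $\bar R\ge2R(s_0)$, the interval $[s_1-1,s_1]$ lies within the wait, and $R\ge R(s_1)/2$ on it. Integrating (14) there gives the upper bound in (12). Substituting that bound in the first inequality of (15) gives the second part of (13). ∎

At time $s_1$, every off block, including block $k$, satisfies

$$|u_j|,\ |V_j|\le2n\Delta\le\sqrt{R(s_1)}. \tag{16}$$

**Lemma 5 (Carry).** *Continue from Lemma 4, and put $s_2=s_1+N^5/\alpha_k$. At time $s_2$ the trajectory is in a rest state. Block $k$ is on, all lower blocks are off, and the higher blocks keep their status. The new gap satisfies*

$$\sqrt N\,R(s_1)\le\Delta_{\rm new}\le CN^3R(s_1). \tag{17}$$

*Proof.* The interval has length at most $P$, and $R(s_1)\ge e^{\sqrt N}$. Hence $R$ changes by at most one on it. Put $I(s)=\int_{s_1}^sH_k$. We assume the following up to their first failure.

(a) $0\le u_k\le1.05R$ and $-0.1R\le V_k\le2.2R$.

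(b) The higher on blocks remain on.

(c) For $j<k$, both $u_j+jI/N$ and $V_j$ remain within $R/100$ of their values at $s_1$.

(d) For higher off blocks, the same two quantities remain within one of their values at $s_1$.

*These conditions persist.* They imply that every $u_j\le1.1R$ and every $|V_j|\le3R$. The lower blocks have $u_j\le1.06R$ and $V_j\ge1.78R$, so their ratchets are deep. By (16) and (d), the higher off blocks have deep ratchets and relays. Thus ratchet $k$ is the only one that can exert a non-negligible force.

By (10), $H_k\le C\alpha_kR/N$. Lemma 2 therefore applies to block $k$ and to the higher on blocks, which preserves (b). Part (i) preserves the bounds on $u_k$ and gives $u_k\ge0.95R$ from time $s_1+N/\alpha_k$ onward. Before that time, $V_k$ moves by at most $CR/N^2$. Afterwards part (ii) preserves (a) and makes block $k$ on within a further time $CN^4/\alpha_k$, hence before $s_2$.

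For $j<k$, the forces $T_j$ and $S_j$ are at most $C\alpha_kN^{-6}R$ in absolute value. Their integrals are $O(R/N)$, which preserves (c). For a higher off block, (11) and (13) give $T_j\le2e^{-\kappa\Delta/2}$. Its integral is at most $2Pe^{-\kappa\Delta/2}\le1/2$, which preserves (d).

*The push is large.* Suppose $I\le N^{3/2}R(s_1)$ throughout

$$J=[s_1+N/\alpha_k,\ s_1+N^3/\alpha_k].$$

By (9), (10) and (16), on $J$ we have

$$V_k\le\sqrt R+I/N^2+CR/N\le0.01R.$$

Every $u_j$ is at least $-nI/N-2\sqrt R$. Since $N=N_0n^6$, this gives

$$\frac1N\sum_{j\ne k}ju_j\ge-n^3N^{-1/2}R-\frac{2n^2\sqrt R}{N}\ge-0.01R.$$

It follows that

$$h_k\ge(0.95-0.01-0.01-0.505)R\ge0.4R.$$

Hence $H_k\ge c\alpha_kR/N$ on $J$. Integration gives $I\ge cN^2R(s_1)$ at the end of $J$, a contradiction.

Thus $I(s_2)\ge N^{3/2}R(s_1)$, while (10) gives $I(s_2)\le CN^4R(s_1)$. Set $\Delta_{\rm new}=I(s_2)/N$, which proves (17). By (c), (d) and (16), the lower blocks and the higher off blocks satisfy

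$$|u_j+j\Delta_{\rm new}|,\ |V_j|\le3R\le\Delta_{\rm new}/10.$$

They are therefore off in the new rest state. ∎

Lemmas 3–5 give $2^n-1$ increments of the counter. After the last one, all blocks are on and all ratchets are deep. Lemma 2 keeps them so.

## D THE SCALE ESTIMATE AND THE PROOF OF THEOREM 1

**The provisional bounds never fail.** After the start phase, the preceding estimates bound every coordinate of $(u,v)$ by $N^5R$. Hence $\|(u,v)\|\le N^{-2}\sqrt s$. Together with Lemma 3, this gives $\|(u,v)\|\le\sqrt s/100$ in every phase.

We next bound the errors in (4). The anchor has $|E_x|\le10^{-4}$. Since $\phi\chi$ is bounded, a nonzero input with target zero has $|E_x|\le Cp_x$. A timer or relay has

$$|E_x|\le Cp_x\,[1+R\chi(z_x)].$$

By (6), $R\chi(z_x)\le CN$ in each of the following situations:

- during the start phase;
- whenever $|z_x|\ge R/3$, which covers deep samples and the timers and relays of on blocks;
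- for an off timer during a wait, while $R\le\bar R$, because then $z_x\le-0.8\Delta$.

The combined contribution of these cases and of the zero-target samples is at most $CN^{-5}$ pointwise.

Two cases remain. For an off timer during a wait with $R\ge\bar R$, equation (6) gives

$$|E_x|\le Cn\Delta\,\alpha_jR\phi'(u_j).$$

By (11), (13) and (14), these terms have total integral at most $Cn^2\Delta^2\le\bar R$ during that wait. During a carry, the timers and relays contribute a total integral of at most $CPR$.

Both cases occur only when $R\ge e^{\sqrt N}$, and there are fewer than $2^n\le P$ increments. Up to any clock time $s$, their total contribution is thus at most

$$CP^2R\le10^{-4}R^2\le10^{-4}s.$$

Integrating (4) and using the choice of $K$ gives

$$\big|\|w\|^2-a^2-s\big|\le10^{-3}s.$$

Since $\|(u,v)\|^2\le10^{-4}s$ and $a^2\le10^{-5}s$, we obtain $|w_0^2-s|\le2\cdot10^{-3}s$. By Lemma 1, both $w_0$ and $1/a$ are within $0.003\sqrt s$ of $\sqrt s$. All inequalities in (7) therefore hold strictly up to their first possible failure, so they hold forever. In particular, $s\to\infty$ by (8).

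**The delay.** Let $t_i$ be the physical time at which the $i$-th wait ends, and put $R_i=R(t_i)$. Let $\Delta_{i-1}$ be the gap at the start of that wait. The on blocks at time $t_i$ spell $i-1$ in binary. By (7), $f_\Theta(e_k)/\varepsilon$ is within $1/10$ of one for an on block. For an off block it is at most $a\phi_0/\varepsilon\le1/10$.

Put $\bar R_i=e^{\kappa\Delta_{i-1}/5}$. Equations (12) and (17) give

$$R_i\ge\bar R_i,\qquad \bar R_1\ge e^{\sqrt N},\qquad \bar R_{i+1}\ge e^{\kappa\sqrt NR_i/5}\ge e^{\bar R_i}. \tag{18}$$

By (8), $t_i\ge R_i\ge\exp^{[i]}(\sqrt N)$.

For $i=2^{n-1}$, the top bit of $i-1$ is zero. Timer $n$ alone then gives

$$L(\Theta(t_i))\ge c\alpha_n\varepsilon^2=cN^{-36}\ge N^{-37}.$$

Monotonicity extends this bound to all earlier times.

For the Gaussian-smoothed ReLU and softplus, $\phi'(-z)\ge ce^{-Cz^2}$ for $z\ge0$. Equation (12) yields $R_i\le\exp(Cn^2\Delta_{i-1}^2)$. Using $\Delta_0\le N^5$ and (17), we obtain

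$$R_1^5\le e^{N^{11}},\qquad R_{i+1}^5\le\exp(R_i^5).$$

Since $t_i\le R_i^5$ by (8), the upper bound on $t_i$ follows.

**Convergence.** In the final phase,

$$-\frac{dL}{ds}\ge\dot s\,\|w'\|^2\ge c\|aw'\|^2.$$

Hence $aw'\to0$ along a sequence of clock times tending to infinity. By (3),

$$aw'=\sum_xm_xp_x\,[y_x-f_\Theta(x)]\,\phi'(z_x)\,x.$$

The origin contributes zero, and the contributions of deep samples tend to zero. The remaining inputs are the anchor, timers and relays. They form a basis of $\mathbb R^{2n+1}$ and have $\phi'(z_x)\ge1/2$. Their residuals therefore tend to zero along the sequence.

Every zero-target sample has output between $0$ and $a\phi_0$, which tends to zero. Thus $L\to0$ along the sequence, and monotonicity gives the full limit. This proves Theorem 1. ∎

## E PROOF OF THE PERMANENT PERTURBATION

The perturbed targets still come from $w_*$, so $\inf L=0$. Lemmas 1 and 3 are unchanged.

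The top timer now has preactivation $u_n-\delta w_0\le u_n$. Its force also acts on $w_0$, but after $t_0$ we controlled $w_0$ only through the loss and identity (4). For $R\ge N$ and $u_n\le0$, monotonicity of $\phi'$ and $\chi$ on the negative axis gives

$$0\le T_n\le R\phi'(u_n-\delta w_0)\le R\phi'(u_n),\qquad |E_x|\le C\alpha_nR\chi(u_n)$$

for this timer. These are the only bounds on it used during the first $2^{n-1}-1$ increments. Those increments therefore occur as before.

They end in a rest state in which only block $n$ is off. By (18), its gap satisfies

$$e^{\kappa\Delta/5}\ge\operatorname{tow}(2^{n-1})\ge1/\delta.$$

Continue while $u_n$ and $V_n$ have moved by at most one. As in Lemma 4, all ratchets and relay $n$ are deep, and the other blocks stay on. The top timer's preactivation is at most $-0.8\Delta-\delta R$, because $w_0\ge R$. Consequently

$$\int T_n\,ds\le2\varepsilon^{-2}e^{-0.8\kappa\Delta}\int_0^\infty R^2e^{-\kappa\delta R}\,dR\le C\varepsilon^{-2}\delta^{-3}e^{-0.8\kappa\Delta}\le\frac12.$$

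The displacement bounds cannot fail. By (6), this timer also has

$$R\chi(z_x)\le CR\,e^{-0.4\kappa\Delta-\kappa\delta R/2}\le Ce^{-0.4\kappa\Delta}/\delta\le C.$$

The argument of Appendix D therefore keeps (7) valid forever.

The top timer never fires. Its output is at most $a\phi_0\to0$, while its target is at least $\varepsilon/2$. Hence the limiting loss is at least $c\alpha_n\varepsilon^2\ge N^{-37}$. Monotonicity gives the same bound at every time, proving Theorem 2. ∎
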